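\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\begin{document}

\title{Warped-Linear Equals Max-Linear:\\ A Short Proof by Zero-Sum Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Jain's theorem that elastic-product functions are
exactly the max-linear functions and include all warped-product functions. The proof
encodes each linear function by a block of weights with sum zero and concatenates the
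blocks. It needs no auxiliary results and has a stronger conclusion: all three classes
of functions coincide. For warped-product functions, Jain obtained this equality only
after padding the input with zeros.
\end{abstract}

\section{Introduction}

A linear model pairs each input coordinate with one fixed weight. This is too rigid for
time series, in which the same pattern may unfold at different speeds. Dynamic time
warping \cite{Sakoe1978} relaxes the pairing by optimizing over alignments that preserve
temporal order.

Jain \cite{Jain2017} studied two classes of models built on this principle. The
warped-product functions $\cW_d$ align an input of length $d$ with a sequence of
weights, and the elastic-product functions $\cE_d$ align it with a matrix of weights.
His main result \cite[Theorem~3.4]{Jain2017} is
\begin{equation}\label{eq:jain}
\cW_d \subseteq \cE_d = \cL_d,
\end{equation}
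where $\cL_d$ consists of the maxima of finitely many linear functions. It connects
time-warped models with the theory of polyhedral separability \cite{Megiddo1988}.
This note makes two contributions.

\medskip\noindent
\emph{A simpler proof.}\
We prove the cycle $\cW_d \subseteq \cE_d \subseteq \cL_d \subseteq \cW_d$. The first two
inclusions are read off the definitions. The third rests on one observation: weights that
sum to zero cancel when they are all aligned with the same input element.

\medskip\noindent
\emph{A stronger statement.}\
With the definitions of \cite{Jain2017} unchanged, the cycle shows that the inclusion in
\eqref{eq:jain} is an equality.

\medskip
After a discussion of related work, Section~\ref{sec:warped} recalls the models,
Section~\ref{sec:max} states the results, and Section~\ref{sec:conclusion} concludes.
The appendix contains the proofs. The entire proof of the main theorem is
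Section~\ref{app:main}.

\subsection*{Related Work}

The closest work is \cite{Jain2017}, which contains the only earlier proof of
\eqref{eq:jain} known to us. It has a separate construction for each model.

\paragraph*{Elastic-Product Functions}
These functions originate in \cite{Jain2015}, where matrices with identical rows already
serve to recover ordinary time warping. We use that device for $\cW_d \subseteq \cE_d$.
The substance of \eqref{eq:jain} is the inclusion $\cL_d \subseteq \cE_d$. Its proof in
\cite[Lemma~C.10]{Jain2017} takes differences in two columns of the coefficient matrix,
transposes it, interleaves columns of zeros and don't-care symbols, and shifts the rows
against one another. All paths that avoid the don't-care symbols are then admitted, so
one has to determine these paths and exclude unwanted scores.\footnote{This step needs a
small repair for $d=2$. For $\max\{x_1,x_2\}$, the construction admits the path
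$(1,1),(1,2),(2,3),(2,4)$, whose score is $x_1+x_2$. It suffices to keep only the
intended paths.} Our proof of \eqref{eq:jain} uses none of these steps.

\paragraph*{Warped-Product Functions}
Proposition~3.5 of \cite{Jain2017} represents max-linear functions by warped products
with the padded input $(0,x,0)$. Its proof concatenates the coefficient vectors and
aligns all but one of them with the two added zeros. We take from that proof the idea of
concatenating blocks and aligning the unused ones with the ends of the input. The new
ingredient is a block that cancels by itself. It removes the padding, and this lets a
single construction settle both models.

\section{Warped-Linear Functions}\label{sec:warped}

This section recalls the setting of \cite{Jain2017}.

\subsection{Warping Paths}

Let $[n]=\{1,\dots,n\}$. A \emph{warping path} in $[m]\times[n]$ is a sequence of points
that leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. These paths
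form a finite set $\cP_{m,n}$. A \emph{warping constraint} is any nonempty subset of
$\cP_{m,n}$.

\subsection{Warped-Product and Elastic-Product Functions}

The \emph{scores} of an input $x\in\R^d$ against a weight sequence $w\in\R^e$ and against
a weight matrix $W=(w_{ij})\in\R^{d\times e}$ are
\[
w \ast_p x = \sum_{(i,j)\in p} w_i\,x_j \quad (p\in\cP_{e,d}),
\qquad\qquad
W \otimes_p x = \sum_{(i,j)\in p} w_{ij}\,x_i \quad (p\in\cP_{d,e}).
\]
The number $e\ge 1$ is the \emph{elasticity}. Maximizing over a warping constraint $\cQ$
gives the \emph{warped-product function} $x\mapsto\max_{p\in\cQ} w\ast_p x$ and the
\emph{elastic-product function} $x\mapsto\max_{p\in\cQ} W\otimes_p x$, respectively.

\begin{assumption}
As in \cite[Assumption~3.1]{Jain2017}, the length $d\ge1$ is fixed and inputs lie in
$\cX=\{1\}\times\R^{d-1}$, where the leading $1$ accounts for the bias. The classes
$\cW_d$ and $\cE_d$ comprise the warped-product and the elastic-product functions on
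$\cX$, with arbitrary elasticity, weights, and warping constraint.
\end{assumption}

\section{Equivalence to Max-Linear Models}\label{sec:max}

This section states the main theorem and two supplements, on which the theorem does not
depend.

\subsection{Max-Linear Functions}

A function $f:\cX\to\R$ is \emph{max-linear} with $c\ge1$ components if
\begin{equation}\label{eq:maxlinear}
f(x)=\max_{k\in[c]}\,\inner{a^k,x}
\end{equation}
for some vectors $a^1,\dots,a^c\in\R^d$. We write $\cL_d$ for the class of all such
functions. In \cite{Jain2017}, components are written as $\inner{w,\phi(x)}$ with a
linear map $\phi$. This gives the same class, because
$\inner{w,\phi(x)}=\inner{\phi^{\mathsf T}w,x}$ and $\phi$ may be the identity.

\begin{theorem}\label{thm:main}
$\cW_d=\cE_d=\cL_d$ for every $d\ge1$.
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:jain}. It does not conflict with the exception
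that \cite{Jain2017} mentions for $d=1$, which concerns bias-free functions on $\R$
rather than functions on $\cX$.

\subsection{Padding and Elasticity}

The proof of Theorem~\ref{thm:main} also yields Jain's result on padded inputs.

\begin{proposition}[{\cite[Proposition~3.5]{Jain2017}}]\label{prop:padding}
Let $\cW'_d$ be the class of functions $x\mapsto g(0,x,0)$ on $\cX$, where $g$ is a
warped-product function for inputs of length $d+2$. Then $\cW'_d=\cL_d$.
\end{proposition}

Statement \eqref{eq:jain} does not bound the elasticity. For a function with $c$
components, our proof uses elasticity $c(d+1)$, whereas the matrix in \cite{Jain2017} has
elasticity $2(c-1)+d$. If a small matrix is wanted, one can keep Jain's differences and
omit his interleaving and shifting.

\begin{proposition}\label{prop:elasticity}
For $d\ge2$, every max-linear function with $c$ components is an elastic-product function
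of elasticity $c$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Warped products and elastic products both represent exactly the max-linear functions. The
reason is that every linear function is a score of a zero-sum block, and a warping path
can pass over such blocks without changing its score. Like the original theorem, this
result allows the warping constraint to be chosen freely. A natural next question is
which functions arise under a prescribed constraint, such as the band of
\cite{Sakoe1978}.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Proof of $\cW_d\subseteq\cE_d$}

Given $w\in\R^e$, let $W$ be the matrix with $d$ rows, all equal to $w$. Swapping the
coordinates of each point turns a path $p\in\cP_{e,d}$ into a path $p'\in\cP_{d,e}$ with
$W\otimes_{p'}x=w\ast_p x$. Apply this to every path of the warping constraint. \qed

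\subsubsection*{Proof of $\cE_d\subseteq\cL_d$}

Each score $W\otimes_p x$ is linear in $x$, and a warping constraint is finite and
nonempty. \qed

\subsubsection*{Proof of $\cL_d\subseteq\cW_d$}

Let $f$ be as in \eqref{eq:maxlinear}. If $d=1$, then $\cX=\{1\}$ and the single weight
$f(1)$ represents $f$. So let $d\ge2$.

To a vector $a\in\R^d$ with coordinate sum $s$, assign the block
\[
B(a)=(a_1-s,\;\; s,\;\; a_2-s,\;\; a_3,\dots,a_d)\in\R^{d+1}.
\]
Its entries sum to zero. Along the warping path
\[
q=\bigl((1,1),\,(2,1),\,(2,2),\,(3,2),\,(4,3),\dots,(d+1,d)\bigr),
\]
which ends at $(3,2)$ if $d=2$, the block has the score
\[
B(a)\ast_q x=(a_1-s)x_1+sx_1+sx_2+(a_2-s)x_2+\sum_{j=3}^d a_jx_j=\inner{a,x}.
\]

Let $w$ be the concatenation of $B(a^1),\dots,B(a^c)$. For $k\in[c]$, let $p_k$ align all
weights before the $k$-th block with $x_1$, the $k$-th block with $x$ along $q$, and all
later weights with $x_d$. This is a warping path: it is a translate of $q$, extended back
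to $(1,1)$ and forward to $(c(d+1),d)$ by steps $(1,0)$. Since every block sums to zero,
\[
w\ast_{p_k}x \;=\; 0\cdot x_1+\inner{a^k,x}+0\cdot x_d \;=\; \inner{a^k,x}.
\]
Thus $w$ and the constraint $\{p_1,\dots,p_c\}$ represent $f$. \qed

\begin{example}
The vectors $a^1=(1,2,3)$ and $a^2=(4,-1,-2)$ give
$w=(-5,6,-4,3\mid 3,1,-2,-2)$. In the arrays for $p_1$ and $p_2$ below, row $x_j$ lists
the weights aligned with $x_j$. The row sums are the coordinates of $a^1$ and $a^2$.
\[
\begin{array}{c|rrrr|rrrr}
x_1 & -5 & 6 &    &   &   &   &    &    \\
x_2 &    & 6 & -4 &   &   &   &    &    \\
x_3 &    &   &    & 3 & 3 & 1 & -2 & -2
\end{array}
\qquad\qquad
\begin{array}{c|rrrr|rrrr}
x_1 & -5 & 6 & -4 & 3 & 3 & 1 &    &    \\
x_2 &    &   &    &   &   & 1 & -2 &    \\
x_3 &    &   &    &   &   &   &    & -2
\end{array}
\]
\end{example}

\subsection{Proof of Proposition~\ref{prop:padding}}

Every score of $(0,x,0)$ is linear in $x$, so $\cW'_d\subseteq\cL_d$. For the converse,
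note that the block construction does not use $x_1=1$. Applied to the vectors
$(0,a^k,0)\in\R^{d+2}$, it gives a warped-product function $g$ with
$g(0,x,0)=\max_k\inner{a^k,x}$. \qed

\subsection{Proof of Proposition~\ref{prop:elasticity}}

Let $f$ be as in \eqref{eq:maxlinear}, put $a^0=a^{c+1}=0$, and define
$W\in\R^{d\times c}$ by
\[
w_{1k}=a^k_1-a^{k-1}_1,\qquad
w_{ik}=a^k_i \quad(1<i<d),\qquad
w_{dk}=a^k_d-a^{k+1}_d .
\]
Let $p_k\in\cP_{d,c}$ follow the first row to $(1,k)$, column $k$ to $(d,k)$, and the
last row to $(d,c)$. The sums in the first and last row telescope, so
\[
W\otimes_{p_k}x
= x_1\sum_{j=1}^{k}w_{1j}+\sum_{1<i<d}w_{ik}\,x_i+x_d\sum_{j=k}^{c}w_{dj}
=\inner{a^k,x}.
\]
Thus $W$ and the constraint $\{p_1,\dots,p_c\}$ represent $f$. \qed

\end{document}
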